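# Invisible leaders and resonant confidence radii in a leader-follower opinion formation model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the leaders in a leader-follower Fokker–Planck model can change their opinion distribution without changing the evolution of the followers. For bounded confidence interactions of radius $r\le 2$ on $[-1,1]$, the largest 1-Wasserstein distance between two leader distributions that act identically is comparable, with absolute constants, to $r^2\operatorname{dist}(1/r,\mathbb Z)$. The followers therefore determine every leader distribution exactly when $1/r$ is an integer. For these radii the proof combines a congruence modulo 2 with the irrationality of $e$. For the other radii we find all invisible changes explicitly. The same dichotomy governs control. If $1/r$ is an integer and the leader distribution may have atoms, the followers can be made to track exactly every small, smooth, compactly supported perturbation of suitable stationary states. Otherwise, all stationary states satisfy infinitely many common identities.

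**Keywords:** opinion formation, leaders, bounded confidence, identifiability, Fokker–Planck-type system

**MSC Classification:** 91D30, 35Q93, 35R30, 45E10

## 1 Introduction

We investigate what followers can detect of their leaders in the controlled opinion formation model of Düring and Wright [1], which builds on the kinetic models in [2, 3]. The control in this model acts on the leaders alone. With bounded confidence interactions [4] of radius $r$, it reaches the followers only through the force

$$
\mathcal M[\mu](w)=\int_{\mathcal I}(w-v)\,\mathbf 1_{\{|w-v|<r\}}\,d\mu(v),\qquad w\in\mathcal I=[-1,1],
\tag{1}
$$

where $\mu$ is the distribution of leader opinions.

Some cost functionals in [1] prescribe targets for both species, and others for the followers only. This suggests asking how independent the two targets are. Can a party rearrange the opinions of its representatives in a way that no voter feels? If so, how large can the rearrangement be?

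The answer depends on the arithmetic of $r\in(0,2]$. We call $r$ *resonant* if $1/r$ is an integer, as it is for the value $r=1/2$ used in [1]. For resonant radii the evolution of the followers determines the leaders, and the force does so with Lipschitz stability. For every other radius there is an infinite-dimensional space of invisible changes, carried by $\lceil 1/r\rceil$ equally spaced bands. The largest invisible change has Wasserstein size of order $r^2\operatorname{dist}(1/r,\mathbb Z)$. Hiding requires a continuum of leaders: for $r\le1$, a finitely supported leader distribution is always determined. We also show that resonance decides whether the leaders, taken as arbitrary probability measures, can hold the followers at all small smooth, compactly supported perturbations of some stationary profile.

Control of opinions through leaders, and its mean-field formulation, have been studied in [5, 6]. Three lines of work are closer to our question. Kolarijani, Proskurnikov and Mohajerin Esfahani [7] treat a distribution of radicals as the input of a noisy bounded confidence model and analyse the forward problem under a periodic extension. Chu, Li and Porter [8] recover the interaction kernel of a single species from opinion data. Maffettone et al. [9] obtain leader densities for a prescribed follower profile by deconvolution, for a repulsive kernel on a periodic domain. On a periodic domain the force is diagonal in the Fourier basis, which is not the case for (1). To our knowledge, the null space of (1) has not been determined before.

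After an integration by parts, (1) becomes a difference operator plus a compact operator. The reduction of difference operators on an interval to matrices, and the role of integer ratios in their invertibility, are classical [10, 11], and we use this idea. It explains why the integers appear. It does not decide injectivity, because a compact perturbation can create a kernel or destroy one. Our result on two radii is inspired by the two-circles theorems of integral geometry [12].

In Section 2 we recall the model and formulate the identification problem. Section 3 solves it, first for non-resonant and then for resonant radii, and gives the resolution limit and some variations. Section 4 draws the consequences for control. Stationary states are constructed in Appendix A.

## 2 Leader-follower opinion formation model

### 2.1 Fokker–Planck-type system

Throughout, $0<r\le2$. With the bounded confidence function in all interactions, and after renaming constants, the system of [1] for the leader density $g_L$ and the follower density $g$ is

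$$
\partial_t g_L=\partial_w\big((\kappa_L\mathcal M[g_L]+u)\,g_L+\partial_w(a_Lg_L)\big),
\tag{2}
$$

$$
\partial_t g=\partial_w\big(\mathcal M[\gamma\mu_t+\kappa g]\,g+\partial_w(ag)\big),
\tag{3}
$$

with $\mu_t=g_L(t,w)\,dw$ and no-flux boundary conditions. Here $u$ is the control, $\gamma>0$ and $\kappa,\kappa_L\ge0$. The diffusion coefficients $a$ and $a_L$ are positive multiples of $(1-w^2)^{2\alpha}$ with $\alpha\ge1$. The experiments in [1] take $\alpha=2$.

Any smooth positive path of probability densities on $[0,T]\times\mathcal I$ solves (2) for a bounded control, since one can solve (2) for $u$. It is therefore natural to allow in (3) any *leader path*, by which we mean a weakly measurable map $t\mapsto\mu_t$ into the set $\mathcal P(\mathcal I)$ of probability measures. Put $Q=(0,T)\times(-1,1)$.

**Definition 1.** A function $g\in L^\infty_{\rm loc}(Q)$ with $\partial_wg\in L^2_{\rm loc}(Q)$ is a *solution* of (3) if $g(t)$ is a probability density for almost every $t$ and, for all $\varphi\in C^2(\mathcal I)$,

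$$
\frac{d}{dt}\int_{\mathcal I}\varphi g\,dw=\int_{\mathcal I}\big(a\varphi''-\mathcal M[\gamma\mu_t+\kappa g]\,\varphi'\big)g\,dw\quad\text{in }\mathcal D'(0,T).
\tag{4}
$$

Solutions of (2) are defined in the same way.

Our statements apply to every solution in this sense, so no well-posedness theory is needed. Equalities between forces are understood almost everywhere in $\mathcal I$.

### 2.2 Identification problem

**Lemma 1.** *Solutions of (3), and solutions of (2) with bounded $u$, are continuous and positive in $Q$. A solution of (3) for the path $\mu$ is also a solution for the path $\nu$ if and only if $\mathcal M[\mu_t]=\mathcal M[\nu_t]$ for almost every $t$.*

*Proof.* Both equations have the form $\partial_tg=\partial_w(a\,\partial_wg+bg)$, with $b$ bounded and $a$ locally bounded away from zero. By [13], nonnegative weak solutions of such equations are continuous and satisfy the parabolic Harnack inequality. A zero in $Q$ would thus force $g$ to vanish at all earlier times, which contradicts unit mass.

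Subtracting the two versions of (4) gives $\int\mathcal M[\mu_t-\nu_t]\,g\,\varphi'\,dw=0$ for almost every $t$ and all $\varphi$. Since $g>0$, the forces agree. The converse is immediate. ∎

Observing the followers on any time interval, however short, therefore reveals exactly the force on that interval. Let $W_1$ denote the 1-Wasserstein distance.

> **Problem 1.** Find all pairs $\mu,\nu\in\mathcal P(\mathcal I)$ with $\mathcal M[\mu]=\mathcal M[\nu]$, and estimate
> $$\Omega(r)=\sup\{W_1(\mu,\nu):\ \mu,\nu\in\mathcal P(\mathcal I),\ \mathcal M[\mu]=\mathcal M[\nu]\}.$$

Let $h$ be a finite signed measure on $\mathcal I$ of mass zero. We call $h$ *invisible* if $\mathcal M[h]=0$. Set

$$
H(w)=h((-\infty,w]),\qquad \phi(w)=\int_{-\infty}^wH(v)\,dv .
$$

Then $H$ vanishes outside $\mathcal I$. The function $\phi$ is Lipschitz, vanishes for $w\le-1$, and equals a constant $m$ for $w\ge1$. If $h=\mu-\nu$, then $W_1(\mu,\nu)=\|H\|_{L^1}$.

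The kernel $z\mathbf 1_{\{|z|<r\}}$ has derivative $\mathbf 1_{(-r,r)}-r\delta_r-r\delta_{-r}$. Hence $\mathcal M[h]=\mathcal TH$, where

$$
\mathcal TH(w)=\int_{w-r}^{w+r}H(v)\,dv-rH(w+r)-rH(w-r).
\tag{5}
$$

With functions extended by zero, $\mathcal T$ is bounded on every $L^p(\mathcal I)$ and symmetric on $L^2(\mathcal I)$. In terms of the commuting operators

$$
A=1-r\partial,\qquad B=1+r\partial,\qquad A+B=2,
$$

formula (5) reads

$$
\mathcal TH(w)=(A\phi)(w+r)-(B\phi)(w-r).
\tag{6}
$$

## 3 Identifiability of the leaders

From now on we write

$$
n=\lfloor 1/r\rfloor,\qquad d=\operatorname{dist}(1/r,\mathbb Z)\le\tfrac12 .
$$

Thus $r$ is resonant if and only if $d=0$.

### 3.1 Non-resonant radii

For $d>0$ define the *blind bands*

$$
Z_k=[c_k-rd,\;c_k+rd],\qquad c_k=(2k-n)r,\qquad k=0,\dots,n.
$$

They are disjoint and contained in $\mathcal I$. For $r=0.4$, for example, they are $[-1,-0.6]$, $[-0.2,0.2]$ and $[0.6,1]$.

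**Theorem 1.** *Let $d>0$. A finite signed measure $h$ on $\mathcal I$ of mass zero is invisible if and only if $h=\phi''$ with*

$$
\phi(w)=\sum_{k=0}^n\phi_k(w-c_k),\qquad \phi_k=A^{n-k}B^k\psi,
\tag{7}
$$

*where $\psi$ is supported in $[-rd,rd]$ and $\psi^{(n+2)}$ is a finite measure. The function $\psi$ is determined by $h$. In particular, the force determines the leader distribution outside the blind bands.*

*Proof.* Let $h$ be invisible and put $\vartheta=1/r-n\in(0,1)$, so that $d=\min(\vartheta,1-\vartheta)$. In the first two steps we use the variable $x=w/r+n$. Then $\mathcal I$ becomes $[-\vartheta,2n+\vartheta]$, the bands become $[2k-d,2k+d]$, and $A=1-\partial_x$, $B=1+\partial_x$. By (6),

$$
(A\phi)(x+1)=(B\phi)(x-1)\quad\text{for a.e. }x\in(-\vartheta,2n+\vartheta).
\tag{8}
$$

*Step 1: $\phi$ vanishes near the odd integers.* For $|s|<d$ put $p_j(s)=\phi(s+2j-1)$, $0\le j\le n+1$. Since $d\le1-\vartheta$, we have $p_0=0$ and $p_{n+1}=m$. Since $d\le\vartheta$, equation (8) gives $Ap_{j+1}=Bp_j$ for $0\le j\le n$. Both operators fix constants, so induction from either end yields

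$$
A^jp_j=0,\qquad B^{n+1-j}(p_j-m)=0
$$

as distributions on $(-d,d)$. The first identity with $j=n+1$ gives $m=0$. Every term in the expansion of $(A+B)^{n+1}=2^{n+1}$ is divisible by $A^j$ or by $B^{n+1-j}$. Hence $p_j=0$ for all $j$. By continuity, $\phi=0$ within distance $d$ of every odd integer.

*Step 2: $\phi$ vanishes outside the bands.* If $d=\frac12$, this is Step 1. Otherwise put $q_j(s)=\phi(s+2j)$ for $s\in[d,1-d]$. By Step 1, $q_j(1-d)=0$. Also $q_j=0$ for $j<0$ and for $j>n$.

If $\vartheta<\frac12$, then $q_n=0$, and (8) gives $Aq_j=Bq_{j-1}$ for $1\le j\le n$. If $\vartheta>\frac12$, then (8) gives the same relation for $0\le j\le n$, and $q_{-1}=0$. A solution of $Aq=0$ or $Bq=0$ that vanishes at an endpoint is zero. Downward induction in the first case, and upward induction in the second, show that all $q_j$ vanish. The reflection $x\mapsto 2n-x$ preserves (8) and deals with the remaining intervals.

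*Step 3: the equation on the bands.* We return to the variable $w$. Consider any Lipschitz function $\phi=\sum_k\phi_k(\cdot-c_k)$ with each $\phi_k$ supported in $[-rd,rd]$. The right-hand side of (6) equals

$$
(A\phi_0)(w-c_0+r)+\sum_{k=0}^{n-1}(A\phi_{k+1}-B\phi_k)(w-c_k-r)-(B\phi_n)(w-c_n-r).
\tag{9}
$$

The first and last terms vanish in $(-1,1)$, because $(n+1-d)r\ge1$. The other terms have disjoint supports in $\mathcal I$. So $\phi''$ is invisible if and only if

$$
A\phi_{k+1}=B\phi_k\quad\text{on }\mathbb R,\qquad 0\le k<n.
\tag{10}
$$

The functions in (7) satisfy (10). Conversely, (10) implies $A^{n-k}B^k\phi_j=A^{n-j}B^j\phi_k$ for all $j,k$. The function

$$
\psi=2^{-n}\sum_{j=0}^n\binom nj\phi_j
$$

therefore satisfies $A^{n-k}B^k\psi=2^{-n}(A+B)^n\phi_k=\phi_k$. The formula for $\psi$ also follows from (7), which proves uniqueness. Finally, $A^n\psi=\phi_0$ shows that $\psi$ has $n$ more derivatives than $\phi_0$, so $\psi^{(n+2)}$ is a finite measure. ∎

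### 3.2 Resonant radii

When $d=0$, the intervals used in Step 1 shrink to points and that argument is lost. What remains is a finite linear system. For $r=1/n$ let

$$
\lambda_n=dw+\sum_{j=0}^{2n}\delta_{-1+jr},
$$

where $dw$ is Lebesgue measure on $\mathcal I$.

**Theorem 2.** *Let $r=1/n$ with $n\in\mathbb N$. Then $\mathcal T$ is an isomorphism of $L^1(\mathcal I)$ and of $L^\infty(\mathcal I)$. In particular,*

$$
W_1(\mu,\nu)\le C_n\|\mathcal M[\mu]-\mathcal M[\nu]\|_{L^1(\mathcal I)}\qquad\text{for all }\mu,\nu\in\mathcal P(\mathcal I).
$$

*If $f$ is Lipschitz, the derivative $h$ of the zero extension of $\mathcal T^{-1}f$ is a measure of mass zero with*

$$
\mathcal M[h]=f,\qquad |h|\le C_n\|f\|_{W^{1,\infty}}\,\lambda_n.
\tag{11}
$$

*Proof.* We use the variable $x=(w+1)/r\in[0,2n]$.

*Step 1: reduction to injectivity.* We have $\mathcal T=r(V-S)$, where

$$
VH(x)=\int_{x-1}^{x+1}H,\qquad SH(x)=H(x+1)+H(x-1).
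$$

Identify $H$ with the vector of its restrictions to the $2n$ unit cells. Then $S$ is the tridiagonal matrix with zero diagonal and unit off-diagonal entries. Its determinant is $(-1)^n$, so $S$ is invertible. The operator $V$ maps $L^p$ boundedly into $W^{1,p}$ and is therefore compact on $L^p$, for $p=1,\infty$. By the Fredholm alternative, it suffices to show that $\mathcal T$ is injective on $L^1$.

Once this is known, (11) follows from the identity $H=S^{-1}(VH-f/r)$ for $H=\mathcal T^{-1}f$. It shows that $H$ is bounded and Lipschitz on each cell, with both bounds at most $C_n\|f\|_{W^{1,\infty}}$.

*Step 2: a linear system.* Let $H\in L^1$ satisfy $\mathcal TH=0$. Its primitive $\phi$ is absolutely continuous, vanishes for $x\le0$, and equals a constant $m$ for $x\ge2n$. For $s\in[0,1]$ define $X(s),Y(s)\in\mathbb R^n$ by

$$
X_j(s)=\phi(2j-1+s),\qquad Y_j(s)=\phi(2j-1-s)-m,\qquad 1\le j\le n.
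$$

The same formulae give $X_0=0$ and $Y_{n+1}=0$. Let $N$ be the nilpotent shift matrix, $(NX)_j=X_{j-1}$. Formula (6) at the points $2j-2+s$ and $2j-s$ yields

$$
X-X'=N(X+X'),\qquad Y-Y'=N^\top(Y+Y').
\tag{12}
$$

Since $(I+N)^{-1}(I-N)=I-2N(I+N)^{-1}$, we obtain

$$
X(1)=e\Lambda X(0),\qquad Y(1)=e\Lambda^\top Y(0),\qquad \Lambda=\exp\big(-2N(I+N)^{-1}\big).
$$

Put $y=X(0)$, so that $Y(0)=y-m\mathbf 1$ with $\mathbf 1=(1,\dots,1)^\top$. Let the components of index $0$ and $n+1$ of any vector be zero. Then, for $0\le k\le n$,

$$
e[\Lambda y]_k=\phi(2k),\qquad e[\Lambda^\top(y-m\mathbf 1)]_{k+1}=\phi(2k)-m.
$$

Subtracting, we see that $(y,m)$ solves the square system

$$
[\Lambda y]_k-[\Lambda^\top(y-m\mathbf 1)]_{k+1}-\tau m=0,\qquad 0\le k\le n,
\tag{13}
$$

with $\tau=1/e$.

*Step 3: the determinant.* Treat $\tau$ as a variable. It occurs in only one column of (13), so the determinant $\Delta_n(\tau)$ has degree at most one. Let $R$ be the ring of rational numbers with odd denominator. We have

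$$
\Lambda=I+\sum_{i=1}^{n-1}\frac{(-2)^i}{i!}\big(N(I+N)^{-1}\big)^i .
$$

The matrix $N(I+N)^{-1}$ has integer entries. For $i\ge1$, the exponent of 2 in $i!$ is at most $i-1$, so $2^i/i!\in2R$. Thus $\Lambda$ has entries in $R$, and $\Lambda\equiv I$ modulo $2R$.

It follows that $\Delta_n\in R[\tau]$ is congruent modulo 2 to the determinant of the linear forms

$$
y_k-y_{k+1}+(\mathbf 1_{\{k<n\}}-\tau)\,m,\qquad 0\le k\le n.
$$

The sum of these forms is $(n-(n+1)\tau)m$, and the first $n$ of them are triangular in $y$ with diagonal entries $-1$. Therefore

$$
\Delta_n(\tau)\equiv n-(n+1)\tau\pmod 2 .
$$

One of $n$ and $n+1$ is odd, so $\Delta_n$ is a nonzero rational polynomial of degree at most one. As $e$ is irrational, $\Delta_n(1/e)\ne0$. Hence $y=0$ and $m=0$. By (12), $X$ and $Y$ vanish identically, and so does $\phi$. ∎

For instance, $\Delta_1(\tau)=2\tau-1$ and $\Delta_2(\tau)=5\tau-2$. For the radius $r=1/2$ of [1], identifiability thus comes down to $e\ne5/2$. We do not estimate the growth of $C_n$.

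### 3.3 Resolution limit

**Theorem 3.** *For every $r\in(0,2]$,*

$$
\tfrac1{25}\,r^2\operatorname{dist}(1/r,\mathbb Z)\;\le\;\Omega(r)\;\le\;32\,r^2\operatorname{dist}(1/r,\mathbb Z).
$$

*Proof.* The case $d=0$ is Theorem 2, so let $d>0$. We write $\|\cdot\|$ for the total variation norm on $\mathbb R$, which for functions is the $L^1$ norm. A difference of probability measures has norm at most 2. Conversely, the positive and negative parts of a nonzero invisible measure can be normalised to probability measures with the same force. By Theorem 1,

$$
\Omega(r)=2\sup_{\psi\neq0}\frac{\|\phi'\|}{\|\phi''\|},
\tag{14}
$$

where $\phi$ is given by (7).

We use Jackson's theorem in the following form [14, Chapter 4]. A 1-Lipschitz function on $[-\ell,\ell]$ is within uniform distance $\pi\ell/(2j+2)$ of a polynomial of degree at most $j$. Apply this, with $\ell=rd$, to a primitive $\Phi$ of $\operatorname{sign}\psi^{(j)}$, and call the polynomial $p$. The measure $\psi^{(j+1)}$ annihilates $p$. Hence, for $0\le j\le n+1$,

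$$
\|\psi^{(j)}\|=-\int(\Phi-p)\,d\psi^{(j+1)}\le\frac{\pi rd}{2(j+1)}\|\psi^{(j+1)}\|\le\frac{\pi r}{4(j+1)}\|\psi^{(j+1)}\|.
\tag{15}
$$

Next expand

$$
A^{n-k}B^k=(-1)^{n-k}\sum_{i=0}^nb_{k,i}\,(r\partial)^{n-i},\qquad b_{k,0}=1,\quad b_{k,1}=2k-n,\quad |b_{k,i}|\le\binom ni .
$$

Fix $q\in\{1,2\}$ and put $L_q=r^n\|\psi^{(n+q)}\|$. Iterating (15) gives

$$
r^{n-i}\|\psi^{(n+q-i)}\|\le\frac{(\pi/4)^i\,L_q}{(n+q)(n+q-1)\cdots(n+q-i+1)} .
$$

Consequently

$$
\Big|\,\|\phi_k^{(q)}\|-L_q\Big|\le\bigg(\frac\pi4\,\frac{|2k-n|}{n+1}+\sum_{i\ge2}\frac{(\pi/4)^i}{i!}\bigg)L_q .
$$

We sum over $k$, using that the bands are disjoint and that $\sum_k|2k-n|\le(n+1)^2/2$. This yields

$$
\Big|\,\|\phi^{(q)}\|-(n+1)L_q\Big|\le\omega\,(n+1)L_q,\qquad \omega=e^{\pi/4}-1-\frac\pi8<0.81 .
$$

Since $(1+\omega)/(1-\omega)<10$, the quotient in (14) lies within a factor 10 of $\|\psi^{(n+1)}\|/\|\psi^{(n+2)}\|$.

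By (15) with $j=n+1$, we obtain $\Omega(r)\le10\pi rd/(n+2)\le32r^2d$.

For the lower bound let $\eta=2rd/(n+2)$, and let $\psi$ be the $(n+2)$-fold convolution of $\mathbf 1_{[-\eta/2,\eta/2]}$. It is supported in $[-rd,rd]$. The measure $\psi^{(n+2)}$ consists of atoms with weights $(-1)^j\binom{n+2}j$. The function $\psi^{(n+1)}$ takes the values $(-1)^j\binom{n+1}j$ on consecutive intervals of length $\eta$. The quotient of their norms is $\eta/2$. Since $n+2\le5/r$, we conclude that $\Omega(r)\ge\eta/10\ge r^2d/25$. ∎

### 3.4 Varying the leaders and the interactions

Identifiability can be restored by restricting one of the two leader distributions, or by observing two groups of followers with different radii. We write $\mathcal M_r$ to display the radius.

**Theorem 4.** *Let $\mu,\nu\in\mathcal P(\mathcal I)$. Each of the following conditions implies $\mu=\nu$.*

1. *For some $r\le1$ we have $\mathcal M_r[\mu]=\mathcal M_r[\nu]$, and $\mu$ is singular with respect to Lebesgue measure, for example finitely supported.*
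2. *We have $\mathcal M_r[\mu]=\mathcal M_r[\nu]$ for two different radii $r\le1$.*

*Proof.* By Theorem 2 we may assume that the radii are non-resonant. Then $n\ge1$, and $\nu-\mu=\phi''$ with $\phi$ as in (7).

In the first case, (10) gives $r(\phi_0+\phi_1)'=\phi_1-\phi_0$. The measure $(\phi_0+\phi_1)''$ is therefore absolutely continuous. It is a sum of translates of $(\nu-\mu)|_{Z_0}$ and $(\nu-\mu)|_{Z_1}$, whose absolutely continuous parts are nonnegative because $\mu$ is singular. Thus $\phi_0+\phi_1$ is convex and compactly supported, hence zero. Then $\phi_1-\phi_0=0$ as well. So $A^n\psi=\phi_0=0$, and $\psi=0$.

In the second case, suppose that $\phi\ne0$. By uniqueness for first-order equations, $A$ and $B$ preserve the convex hull of the support of a compactly supported function. The supports of all the $\phi_k$ thus have the same convex hull, of some length $l$ with $0<l\le2rd\le r$.

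The gaps in $\operatorname{supp}\phi$ between consecutive bands have length $2r-l\ge l$. All gaps inside a band are shorter than $l$. Hence the leftmost of the longest gaps ends at $\min\operatorname{supp}\phi+2r$. The function $\phi$, which depends only on $\nu-\mu$, therefore determines $r$. This is a contradiction. ∎

Both statements fail if radii above 1 are allowed. Indeed, $\delta_0$ and $\frac12(\delta_{-s}+\delta_s)$ exert the same force whenever $0<s<r-1$.

Invisibility does not depend on the discontinuity of the confidence function.

**Proposition 1.** *Let $d>0$ and $0<\varepsilon<rd/(n+1)$. Let $P$ be bounded and measurable, with $P(z)=1$ for $|z|<r-\varepsilon$ and $P(z)=0$ for $|z|>r+\varepsilon$. Then there is an infinite-dimensional space of functions $h\in C_c^\infty(-1,1)$ of mass zero such that*

$$
\int_{\mathcal I}P(w-v)(w-v)h(v)\,dv=0\qquad\text{for all }w\in\mathcal I.
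$$

*Proof.* We have $(zP(z))''=\mathsf A(z+r)-\mathsf B(z-r)$, where $\mathsf A$ and $\mathsf B$ are nonzero distributions supported in $[-\varepsilon,\varepsilon]$. So (6) holds with $A$ and $B$ replaced by convolution with $\mathsf A$ and $\mathsf B$. These operators commute.

Define $\phi$ by (7) with the new operators, where $\psi$ is smooth and supported in $|s|\le rd-(n+1)\varepsilon$. The sum in (9) vanishes, and the two remaining terms again vanish in $(-1,1)$. A convolution of nonzero compactly supported distributions is nonzero, so the map $\psi\mapsto h=\phi''$ is injective. ∎

## 4 Control of the follower density

### 4.1 Controls with identical follower dynamics

The invisible changes can be carried out by small changes of the control in (2).

**Proposition 2.** *Let $d>0$, and let $(u,g_L,g)$ solve (2)–(3) with $u$ bounded. Let $\phi$ be given by (7) with $\psi\in C_c^\infty(-rd,rd)$, and let $\zeta\in C_c^\infty(0,T)$. For all small $|\varepsilon|$ there is a control $u_\varepsilon$ with $\|u_\varepsilon-u\|_{L^\infty}=O(\varepsilon)$ such that $(u_\varepsilon,\;g_L+\varepsilon\zeta\phi'',\;g)$ solves (2)–(3).*

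*Proof.* By Lemma 1, $g_L$ is bounded below by a positive constant on the support of $\zeta\phi$. So $g_L^\varepsilon=g_L+\varepsilon\zeta\phi''$ is a positive probability density for small $|\varepsilon|$. Its force equals that of $g_L$, so (3) is unchanged. Substitution shows that (2) holds with

$$
u_\varepsilon=u+\frac{\varepsilon}{g_L^\varepsilon}\Big(\zeta'\phi'-\zeta\,(a_L\phi'')'-\zeta\,(\kappa_L\mathcal M[g_L]+u)\,\phi''\Big).\qquad∎
$$

Any tracking term that involves only the followers is thus constant on an infinite-dimensional family of leader trajectories with the same initial data. Only the control penalty distinguishes between them. For resonant $r$, no two different leader trajectories share a follower solution.

### 4.2 Stationary states and exact tracking

Let $\Sigma_r$ be the set of follower densities that the leaders can hold, that is, the time-independent solutions of (3) for some fixed $\mu\in\mathcal P(\mathcal I)$. A probability density $g$ belongs to $\Sigma_r$ if and only if, for some such $\mu$,

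$$
(ag)'+\mathcal M[\gamma\mu+\kappa g]\,g=0\quad\text{in }\mathcal D'(-1,1).
\tag{16}
$$

Indeed, (4) implies (16). Conversely, (16) makes $g$ positive and locally Lipschitz, and gives $ag\in W^{1,1}(\mathcal I)$. The boundary values of $ag$ vanish because $g$ is integrable and $1/a$ is not integrable at either endpoint. Integration by parts then gives (4).

**Theorem 5.** *Let $d>0$.*

1. *For every $\phi$ given by (7) with $\psi\in C_c^\infty(-rd,rd)$, the integral $\int_{\mathcal I}(a\phi')'\log g\,dw$ has the same value for all $g\in\Sigma_r$.*
2. *For every $\bar g\in\Sigma_r$ there is $\chi\in C_c^\infty(-1,1)$ with $\int\chi\bar g\,dw=0$ such that $\bar g(1+\varepsilon\chi)\notin\Sigma_r$ for all small $\varepsilon\ne0$.*
3. *If a probability density $g_*$ is not in $\Sigma_r$, then for every $T>0$*
$$\inf\int_0^T\|g(t)-g_*\|_{L^1}\,dt>0,$$
*where the infimum is over all leader paths and all corresponding solutions of (3).*

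*Proof.* Let $g_1,g_2\in\Sigma_r$. By (16), $a(\log g_1-\log g_2)'$ is the force of a measure of mass zero. It therefore equals $\mathcal TH$ for some bounded $H$. Since $\mathcal T$ is symmetric and $\mathcal T\phi'=0$, we get

$$
\int_{\mathcal I}a\phi'\,(\log g_1-\log g_2)'\,dw=0 .
$$

Integration by parts proves the first statement.

For the second, fix $\psi\ne0$. The function $(a\phi')'$ is nonzero and has integral zero, so it is not a multiple of $\bar g$. We can thus choose $\chi\in C_c^\infty(-1,1)$ with $\int\chi\bar g=0$ and $\int\chi\,(a\phi')'=1$. Replacing $\bar g$ by $\bar g(1+\varepsilon\chi)$ changes the integral in the first statement by $\varepsilon+O(\varepsilon^2)$.

For the third, suppose that solutions $g^j$ for paths $\mu^j$ converge to $g_*$ in $L^1(Q)$. Take $\zeta\in C_c^\infty(0,T)$ with $\zeta\ge0$ and $\int\zeta=1$. Along a subsequence, $\bar\mu^j=\int\zeta(t)\mu^j_t\,dt$ converges weakly to some $\mu\in\mathcal P(\mathcal I)$. Then $\mathcal M[\bar\mu^j](w)\to\mathcal M[\mu](w)$ whenever $\mu$ has no atom at $w\pm r$. Moreover, the force of any probability measure is bounded by $r$, and

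$$
\|\mathcal M[g^j(t)-g_*]\|_{L^\infty}\le r\|g^j(t)-g_*\|_{L^1}.
$$

Test (4) with $\zeta$. Replacing $g^j$ by $g_*$ causes an error $O(\|g^j-g_*\|_{L^1(Q)})$, and the leaders then enter only through $\bar\mu^j$. In the limit, $g_*$ satisfies (16), which is a contradiction. ∎

For non-resonant radii, then, every profile that can be held has arbitrarily small smooth perturbations that cannot be held, even approximately and with time-dependent strategies. For resonant radii this obstruction disappears.

**Theorem 6.** *Let $r=1/n$ with $n\in\mathbb N$, and let $\bar\mu\in\mathcal P(\mathcal I)$ satisfy $\bar\mu\ge c\lambda_n$ for some $c>0$. Then (16) with $\mu=\bar\mu$ has a solution $\bar g\in\Sigma_r$.*

*For any such $\bar g$ and any compact interval $E\subset(-1,1)$, there is $\varepsilon_0>0$ with the following property. Let $\chi\in C^2([0,T]\times\mathcal I)$ vanish for $w\notin E$ and satisfy*

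$$
\int_{\mathcal I}\chi(t,w)\,\bar g(w)\,dw=0\ \text{ for all }t,\qquad \|\chi\|_{C^2}\le\varepsilon_0 .
$$

*Then $g=\bar g(1+\chi)$ solves (3) for exactly one leader path, up to a null set of times. If $\chi$ does not depend on $t$, then $g\in\Sigma_r$.*

*Proof.* The existence of $\bar g$ is proved in Appendix A. Put

$$
f_t(w)=\frac1{g(t,w)}\int_{-1}^w\bar g\,\partial_t\chi\,dv-\frac{a\,\partial_w\chi}{1+\chi}.
$$

This function vanishes outside $E$. Since $\bar g$ is positive and Lipschitz on $E$, we have $\|f_t\|_{W^{1,\infty}}\le C\varepsilon_0$ for small $\varepsilon_0$. Define

$$
\mu_t=\bar\mu+\frac1\gamma\Big((\mathcal T^{-1}f_t)'-\kappa\,\bar g\chi(t)\,dw\Big).
\tag{17}
$$

By (11), the correction to $\bar\mu$ has mass zero and is bounded in absolute value by $C\varepsilon_0\lambda_n$. So $\mu_t\in\mathcal P(\mathcal I)$ when $\varepsilon_0$ is small, and $\mu_t$ is weakly continuous in $t$. Using (16) for $\bar g$, we find

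$$
\mathcal M[\gamma\mu_t+\kappa g]+\frac{\partial_w(ag)}g=f_t+\frac{a\,\partial_w\chi}{1+\chi}=\frac1g\int_{-1}^w\partial_tg\,dv .
$$

Multiplying by $g\varphi'$ and integrating by parts gives (4). Uniqueness follows from Lemma 1 and Theorem 2. If $\chi$ does not depend on $t$, neither does $\mu_t$. ∎

Taking $\chi=\zeta(t)\chi_1(w)$, the leaders can steer $\bar g$ exactly to $\bar g(1+\chi_1)$ in any prescribed time and keep it there, provided that $\chi_1$ is as in the theorem and small enough for that time.

The paths (17) generally have atoms, so Theorem 6 concerns leader paths and not solutions of (2). If $\bar\mu$ is instead a density bounded below by a positive constant, the same proof produces leader densities whenever the $2n+1$ jumps of $\mathcal T^{-1}f_t$ vanish. These are finitely many conditions at each time, in contrast with the infinitely many in Theorem 5. We leave open which states can be reached at a single final time when $r$ is non-resonant.

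## Appendix A Existence of stationary follower densities

Let $r\le1$ and $\bar\mu\ge c\,dw$. For a continuous probability density $\rho$ on $\mathcal I$ put $b_\rho=\mathcal M[\gamma\bar\mu+\kappa\rho]$ and

$$
\Gamma\rho(w)=\frac1{C_\rho\,a(w)}\exp\Big(-\int_0^w\frac{b_\rho}{a}\,dv\Big),
$$

where $C_\rho$ normalises the mass to one. A fixed point of $\Gamma$ solves (16).

For $0\le w<1$, opinions to the right of $w$ contribute at least $-(1-w)$ to the force of a probability measure. Opinions to the left contribute at least $cr^2/2$ to $\mathcal M[\bar\mu](w)$. Hence

$$
b_\rho(w)\ge\tfrac12\gamma cr^2-(\gamma+\kappa)(1-w),
$$

and a symmetric upper bound holds near $-1$. Also $|b_\rho|\le(\gamma+\kappa)r$, so $C_\rho$ is bounded below by a positive constant independent of $\rho$.

Since $\alpha\ge1$, it follows that

$$
\Gamma\rho(w)+|(\Gamma\rho)'(w)|\le C\exp\Big(-\frac{c'}{1-|w|}\Big),
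$$

with $C,c'>0$ independent of $\rho$. So $\Gamma$ maps the closed convex set of probability densities in $C(\mathcal I)$ into a relatively compact subset of itself. If $\rho_j\to\rho$ uniformly, then $b_{\rho_j}\to b_\rho$ uniformly, and the displayed bound gives $\Gamma\rho_j\to\Gamma\rho$ uniformly. Schauder's theorem provides a fixed point. ∎

## References

[1] Düring, B., Wright, O.: PDE-constrained optimal control of a leader-follower opinion formation model. arXiv:2508.21674 (2025)

[2] Toscani, G.: Kinetic models of opinion formation. Commun. Math. Sci. **4**(3), 481–496 (2006)

[3] Düring, B., Markowich, P., Pietschmann, J.-F., Wolfram, M.-T.: Boltzmann and Fokker–Planck equations modelling opinion formation in the presence of strong leaders. Proc. R. Soc. A **465**, 3687–3708 (2009)

[4] Hegselmann, R., Krause, U.: Opinion dynamics and bounded confidence: models, analysis and simulation. J. Artif. Soc. Soc. Simul. **5**(3) (2002)

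[5] Albi, G., Pareschi, L., Zanella, M.: Boltzmann-type control of opinion consensus through leaders. Phil. Trans. R. Soc. A **372**, 20140138 (2014)

[6] Albi, G., Choi, Y.-P., Fornasier, M., Kalise, D.: Mean field control hierarchy. Appl. Math. Optim. **76**(1), 93–135 (2017)

[7] Kolarijani, M.A.S., Proskurnikov, A.V., Mohajerin Esfahani, P.: Macroscopic noisy bounded confidence models with distributed radical opinions. arXiv:1905.04057 (2019)

[8] Chu, W., Li, Q., Porter, M.A.: Inference of interaction kernels in mean-field models of opinion dynamics. arXiv:2212.14489 (2022)

[9] Maffettone, G.C., Boldini, A., Porfiri, M., di Bernardo, M.: Leader-follower density control of spatial dynamics in large-scale multi-agent systems. arXiv:2406.01804 (2024)

[10] Skubachevskii, A.L.: Elliptic Functional Differential Equations and Applications. Birkhäuser, Basel (1997)

[11] Böttcher, A., Karlovich, Yu.I., Spitkovsky, I.M.: Convolution Operators and Factorization of Almost Periodic Matrix Functions. Birkhäuser, Basel (2002)

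[12] Berenstein, C.A., Gay, R.: A local version of the two-circles theorem. Israel J. Math. **55**, 267–288 (1986)

[13] Aronson, D.G., Serrin, J.: Local behavior of solutions of quasilinear parabolic equations. Arch. Rational Mech. Anal. **25**, 81–122 (1967)

[14] Cheney, E.W.: Introduction to Approximation Theory. McGraw-Hill, New York (1966)
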